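\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}

\title{On the Sample Complexity of Proximal PAGE for Regularized
Expected Reward Optimization: A Short Proof}
\author{Claude}
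\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Yang proved that the proximal gradient method with an
importance-weighted PAGE estimator finds an $\epsilon$-stationary point of a
regularized expected reward with $O(\epsilon^{-3})$ samples in expectation. We
give a short, self-contained proof of this theorem, for the same algorithm,
assumptions, stationarity measure and range of learning rates. It rests on two
deterministic inequalities. The first bounds the importance-weighted gradient
difference at each individual sample. Its first moment gives the smoothness of
the expected reward, and its second moment gives the variance estimate. The
second controls the stationarity measure and the length of a proximal step at
the same time. With these, the usual potential function for unregularized PAGE
telescopes directly. We need no Hessian of the objective, no Taylor expansion of
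a divergence, and only one sum over the iterations.
\end{abstract}

\section{Introduction}

Policy optimization in reinforcement learning (RL) differs from supervised
learning in that the parameter being optimized also determines the distribution
of the data. A general model with this \emph{non-oblivious} feature is
\begin{equation}\label{eq-problem}
  \max_{\theta\in\R^n}\;\cF(\theta):=\cJ(\theta)-\cG(\theta),
  \qquad \cJ(\theta):=\E_{x\sim\pi_\theta}[\cR_\theta(x)].
\end{equation}
Here $\pi_\theta$ is a parameterized distribution, called the policy,
$\cR_\theta$ is a reward, and the regularizer
$\cG:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex. Taking $x$ to be a
trajectory recovers regularized finite-horizon Markov decision processes (MDPs).

The main theorem of \citet[Theorem 5.5]{liang2024} states that a proximal
version of the ProbAbilistic Gradient Estimator (PAGE) method reaches an
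$\epsilon$-stationary point of \eqref{eq-problem} with $O(\epsilon^{-3})$
expected samples. Its proof has three substantial parts. The Hessian of $\cJ$ is
computed to establish smoothness. The second moment of the importance weight is
differentiated twice and expanded along a segment of policies to bound the
variance. Finally, the step lengths, the stationarity residuals and the
estimation errors are summed separately, and the three coupled bounds are
substituted into one another. Our purpose is to show that these computations can
be avoided. The contributions are the following.
\begin{itemize}
  \item We replace the first two parts by one pointwise estimate
  (Lemma~\ref{lemma-pointwise}), which comes from $\tanh y\le y$. It provides a
  Lipschitz factor that is an affine function of the importance weight, so its
  mean and variance can be read off.
  \item We replace the third part by a one-step inequality
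  (Lemma~\ref{lemma-step}) in which the squared step length has the favorable
  sign. This term pays for the noise of PAGE within the same iteration.
  \item We obtain the full theorem with explicit parameters
  (Theorem~\ref{theorem-page}), including batch sizes that do not depend on the
  learning rate. The $O(\epsilon^{-4})$ bound for the method without variance
  reduction is a by-product (Theorem~\ref{theorem-spg}).
\end{itemize}

Section~\ref{section-related} identifies the closest arguments and what we take
from them, and Section~\ref{section-prelim} fixes the setting.
Section~\ref{section-spg} states the two inequalities,
Section~\ref{section-page} states the main theorem, and
Section~\ref{section-conclusions} concludes. Complete proofs are in
Appendix~\ref{section-proofs}.

\section{Related Work}\label{section-related}

\textbf{Variance reduction}. PAGE is due to \citet{li2021page}, and
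\citet{gargiani2022} adapted it to MDPs. The shortest analyses we know are those
of \citet{li2021note} and \citet{lodhi2026}. They treat a fixed distribution
without a regularizer, and they assume mean-square smoothness, which in
\eqref{eq-problem} has to be proved. The error recursion and the potential
function in our proof are those of \citet{li2021page}. We rederive them for
completeness and claim no novelty for them.

\textbf{Importance weights in policy gradient methods}. \citet{papini2018}
combined the estimator of \citet{williams1992} with variance reduction by means
of importance weights of bounded variance. \citet[Lemma 6.1]{xu2019improved}
showed that this variance is then at most quadratic in the distance between the
parameters. Their device, a second-order expansion of the second moment of the
weight, is also the one in \citet[Lemma 5.3]{liang2024}. It is well known that a
bounded score bounds the logarithm of the weight; see \citet{zhang2021} and
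\citet[Lemma A.1]{guidobene2025}. We combine this fact with the classical
inequality between the logarithmic and arithmetic means \citep{carlson1972}. We
are not aware of an earlier use of that combination for the present purpose.
Recently, \citet{paczolay2026} removed the variance assumption for unregularized
MDPs by changing the sampling distribution; see Remark~\ref{remark-weights}.

\textbf{Stationarity of proximal steps}. Measuring stationarity by the
subgradient that a proximal step produces at the new iterate is a standard idea
\citep{nesterov2013}. The square that we expand in Lemma~\ref{lemma-step} is
also expanded by \citet[Theorem 2]{xu2019nonsmooth} and
\citet[Theorem 4.3]{liang2024}. Both pair it with a comparison of values of the
proximal subproblem. This leaves the step length with the unfavorable sign, so a
second estimate is needed. The shortest treatment we know, by
\citet[Lemmas 2 and 4]{gao2024} for a momentum method, also uses two estimates,
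one for the objective and one for the residual, and then balances them. We pair
the square with the subgradient inequality at the new iterate, and one estimate
suffices. The result is a composite counterpart of
\citet[Lemma 2]{li2021page}.

\section{Preliminary}\label{section-prelim}

We adopt the setting of \citet{liang2024}. Each $\pi_\theta$ is a positive
probability density on a set $\cS\subseteq\R^d$ with respect to a fixed measure,
such as Lebesgue or counting measure. The optimal value $\cF^*$ is finite, the
initial point satisfies $\cG(\theta^0)<\infty$, and
$\Delta:=\cF^*-\cF(\theta^0)$. All derivatives are with respect to $\theta$, and
$\norm{\cdot}$ is the Euclidean or the spectral norm.

\begin{assumption}\label{assumption-reward}
The map $\theta\mapsto\cR_\theta(x)$ is twice continuously differentiable. For
some positive $U,\widetilde C_g,\widetilde C_h$ and all $\theta,x$,
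\[
  \abs{\cR_\theta(x)}\le U,\qquad
  \norm{\nabla\cR_\theta(x)}\le\widetilde C_g,\qquad
  \norm{\nabla^2\cR_\theta(x)}\le\widetilde C_h.
\]
\end{assumption}

\begin{assumption}\label{assumption-policy}
The map $\theta\mapsto\log\pi_\theta(x)$ is twice differentiable. For some
positive $C_g,C_h$ and all $\theta,x$,
\[
  \norm{\nabla\log\pi_\theta(x)}\le C_g,\qquad
  \norm{\nabla^2\log\pi_\theta(x)}\le C_h.
\]
\end{assumption}

We use the abbreviations
\[
  A:=UC_h+C_g\widetilde C_g+\widetilde C_h,\qquad
  B:=UC_g+\widetilde C_g,\qquad
  L:=A+BC_g.
\]
Thus $L=U(C_g^2+C_h)+\widetilde C_h+2C_g\widetilde C_g$ is exactly the constant
$L$ of \citet{liang2024}.

\begin{definition}
Let $D(\theta):=\mathrm{dist}\left(0,-\nabla\cJ(\theta)+\partial\cG(\theta)\right)$,
where $\partial\cG$ is the convex subdifferential. A random point $\hat\theta$
is $\epsilon$-stationary if $\E[D(\hat\theta)^2]\le\epsilon^2$.
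\end{definition}

Two textbook facts will be used \citep{beck2017}. First, the point
$\Prox_{\eta\cG}(y):=\mathrm{argmin}_{\theta}\{\cG(\theta)+\frac1{2\eta}\norm{\theta-y}^2\}$,
say $\theta^+$, satisfies $(y-\theta^+)/\eta\in\partial\cG(\theta^+)$. Second, a
function $f$ with $L$-Lipschitz gradient satisfies
$f(a)\le f(b)+\inprod{\nabla f(b)}{a-b}+\frac L2\norm{a-b}^2$ for all $a,b$.

\section{The stochastic proximal gradient method}\label{section-spg}

The methods under study perform the update
\begin{equation}\label{eq-update}
  \theta^{t+1}=\Prox_{\eta\cG}(\theta^t+\eta g^t),\qquad t=0,\dots,T-1,
\end{equation}
where $g^t$ estimates $\nabla\cJ(\theta^t)$. They return a point $\hat\theta^T$
drawn uniformly from $\theta^1,\dots,\theta^T$. The estimators are built from
\[
  g(x,\theta):=\cR_\theta(x)\nabla\log\pi_\theta(x)+\nabla\cR_\theta(x),
  \qquad
  \xi(x,\theta,\theta'):=g(x,\theta')-\frac{\pi_\theta(x)}{\pi_{\theta'}(x)}\,g(x,\theta).
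\]
Our first lemma, proved in Appendix~\ref{proof-pointwise}, contains everything
we need from Assumptions~\ref{assumption-reward} and~\ref{assumption-policy}.

\begin{lemma}\label{lemma-pointwise}
Let Assumptions~\ref{assumption-reward} and~\ref{assumption-policy} hold. Then
$\norm{g(x,\theta)}\le B$ and
$\nabla\cJ(\theta)=\E_{x\sim\pi_\theta}[g(x,\theta)]$. For all
$\theta,\theta'\in\R^n$ and $x\in\cS$, with $w:=\pi_\theta(x)/\pi_{\theta'}(x)$,
\begin{equation}\label{eq-pointwise}
  \norm{\xi(x,\theta,\theta')}\le
  \Big(L+\frac{BC_g}{2}(w-1)\Big)\norm{\theta-\theta'}.
\end{equation}
Moreover,
$\E_{x\sim\pi_{\theta'}}[\xi(x,\theta,\theta')]=\nabla\cJ(\theta')-\nabla\cJ(\theta)$,
and $\nabla\cJ$ is $L$-Lipschitz.
\end{lemma}

From now on, $\sigma>0$ is any constant such that
$\E_{x\sim\pi_\theta}\norm{g(x,\theta)-\nabla\cJ(\theta)}^2\le\sigma^2$ for all
$\theta$. By the lemma, $\sigma=B$ is admissible. The second lemma, proved in
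Appendix~\ref{proof-step}, describes one proximal step in an arbitrary direction.

\begin{lemma}\label{lemma-step}
Let $\nabla\cJ$ be $L$-Lipschitz, $\cG(\theta)<\infty$, $v\in\R^n$ and $\eta>0$.
Put $\theta^+:=\Prox_{\eta\cG}(\theta+\eta v)$ and
$\kappa:=\frac1\eta\big(\frac1\eta-L\big)-2L^2$. Then
\begin{equation}\label{eq-step}
  D(\theta^+)^2+\kappa\norm{\theta^+-\theta}^2
  \le\frac2\eta\big(\cF(\theta^+)-\cF(\theta)\big)+2\norm{v-\nabla\cJ(\theta)}^2.
\end{equation}
\end{lemma}

Discarding the term with $\kappa$ already settles the plain mini-batch method;
see Appendix~\ref{proof-spg}. The following statement implies
\citet[Theorem 4.5]{liang2024}. It is not needed for the main theorem.

\begin{theorem}\label{theorem-spg}
Let Assumptions~\ref{assumption-reward} and~\ref{assumption-policy} hold, and
let $0<\eta\le\frac1{2L}$. In \eqref{eq-update}, let $g^t$ be the average of
$g(x,\theta^t)$ over $N$ fresh independent samples from $\pi_{\theta^t}$. Then
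\[
  \E[D(\hat\theta^T)^2]\le\frac{2\Delta}{\eta T}+\frac{2\sigma^2}{N}.
\]
Hence $\hat\theta^T$ is $\epsilon$-stationary once
$T\ge4\Delta/(\eta\epsilon^2)$ and $N\ge4\sigma^2/\epsilon^2$, so
$O(\epsilon^{-4})$ samples suffice.
\end{theorem}

\section{Variance reduction via PAGE}\label{section-page}

PAGE draws a large batch only occasionally. In the other iterations it corrects
the previous estimate with a small batch of the differences $\xi$.
Algorithm~\ref{alg-page} is Algorithm 2 of \citet{liang2024} in our notation.
Given the past, the choice of branch and the samples are drawn independently.

\begin{algorithm}[htb!]
\begin{algorithmic}[1]
  \STATE \textbf{Input:} $\theta^0$, batch sizes $N_1,N_2$, probability $p$,
  learning rate $\eta$, number of iterations $T$.
  \STATE Set $g^0=\frac1{N_1}\sum_{j=1}^{N_1}g(x^{0,j},\theta^0)$ with
  $x^{0,j}\sim\pi_{\theta^0}$.
  \FOR{$t=0,\dots,T-1$}
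    \STATE Set $\theta^{t+1}=\Prox_{\eta\cG}(\theta^t+\eta g^t)$.
    \STATE With $x^{t+1,j}\sim\pi_{\theta^{t+1}}$, set
    \[
      g^{t+1}=\begin{cases}
        \frac1{N_1}\sum_{j=1}^{N_1}g(x^{t+1,j},\theta^{t+1})
          &\text{with probability }p,\\[4pt]
        g^t+\frac1{N_2}\sum_{j=1}^{N_2}\xi(x^{t+1,j},\theta^t,\theta^{t+1})
          &\text{with probability }1-p.
      \end{cases}
    \]
  \ENDFOR
  \STATE \textbf{Output:} $\hat\theta^T$, drawn uniformly from
  $\theta^1,\dots,\theta^T$.
\end{algorithmic}
\caption{Proximal PAGE with importance weights}
\label{alg-page}
\end{algorithm}

The theorem has one more hypothesis.

\begin{assumption}\label{assumption-weight}
There is $C_w>0$ such that, for all $\theta,\theta'\in\R^n$,
\[
  \E_{x\sim\pi_{\theta'}}\Big[\Big(\frac{\pi_\theta(x)}{\pi_{\theta'}(x)}-1\Big)^2\Big]\le C_w^2.
\]
\end{assumption}

To cover exactly the learning rates allowed by \citet{liang2024}, we keep their
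constant
\[
  C:=6\big(U^2C_h^2+C_g^2\widetilde C_g^2+\widetilde C_h^2\big)
  +4\big(U^2C_g^2+\widetilde C_g^2\big)(2C_g^2+C_h)(C_w^2+1).
\]
The two lemmas now fit together. Squaring \eqref{eq-pointwise} bounds the second
moment of $\xi$ by $C$ times the squared step length. The condition on $\eta$
below gives $\kappa\ge2C$, so the left side of \eqref{eq-step} absorbs this
noise. The proof is in Appendix~\ref{proof-page}.

\begin{theorem}\label{theorem-page}
Let Assumptions~\ref{assumption-reward}, \ref{assumption-policy}
and~\ref{assumption-weight} hold. Run Algorithm~\ref{alg-page} with
$N_1=N_2^2$, $p=\frac{N_2}{N_1+N_2}$ and any
$\eta\in\big(0,\,L/(2C+2L^2)\big]$. Then, for every $T\ge1$,
\begin{equation}\label{eq-main}
  \E[D(\hat\theta^T)^2]\le
  \frac{2\Delta}{\eta T}+\frac{2\sigma^2}{N_1}\Big(1+\frac1{pT}\Big).
\end{equation}
In particular, for $\epsilon\in(0,1)$, the choices
\[
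  N_2=\Big\lceil\frac{2\sigma}{\epsilon}\Big\rceil=O(\epsilon^{-1}),\qquad
  N_1=N_2^2=O(\epsilon^{-2}),\qquad
  T=\Big\lceil\frac{4\Delta}{\eta\epsilon^2}\Big\rceil+N_2+1=O(\epsilon^{-2})
\]
give $\E[D(\hat\theta^T)^2]\le\epsilon^2$, and the expected number of samples is
at most $N_1+2TN_2=O(\epsilon^{-3})$.
\end{theorem}

Here $N_1$ is about $4\sigma^2/\epsilon^2$ for every admissible $\eta$. The
original proof asks for
$N_1\ge12\big(1+\frac1{\eta L(1-2\eta L)}\big)\sigma^2/\epsilon^2$.

\begin{remark}[The importance weights]\label{remark-weights}
The proof applies Assumption~\ref{assumption-weight} only to the pairs
$(\theta^t,\theta^{t+1})$, and never to the policies between them. The
assumption can be dropped if one changes the algorithm by defensive sampling
\citep{owen2000}, as \citet{paczolay2026} did for unregularized MDPs. In the
correction step, with $\theta=\theta^t$ and $\theta'=\theta^{t+1}$, draw $x$
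from $\frac12(\pi_\theta+\pi_{\theta'})=\frac{1+w}2\pi_{\theta'}$ and use
$\frac2{1+w}\xi$ in place of $\xi$. The mean is unchanged. The factor in
\eqref{eq-pointwise} is at most $L(1+w)$, so the new correction has norm at most
$2L\norm{\theta-\theta'}$. Appendix~\ref{proof-page} uses only the mean and the
second moment of the correction. Theorem~\ref{theorem-page} therefore holds for
this variant without Assumption~\ref{assumption-weight}, with $4L^2$ in place
of $C$.
\end{remark}

\section{Conclusions}\label{section-conclusions}

We have derived the $O(\epsilon^{-3})$ theorem of \citet{liang2024} from one
inequality about a single sample and one about a single step. The first accounts
for the dependence of the distribution on the parameter, and the second for the
regularizer. What remains is the ordinary PAGE argument.

The limitations of the original theorem persist. The guarantee concerns
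first-order stationarity only, and for the unmodified algorithm we still assume
importance weights of bounded variance. Our pointwise estimate also relies on a
uniformly bounded score. It would be useful to have an equally short argument
under moment bounds on the score, which would include Gaussian policies.

\begin{thebibliography}{99}

\bibitem[Beck(2017)]{beck2017}
A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Carlson(1972)]{carlson1972}
B. C. Carlson. The logarithmic mean.
\emph{American Mathematical Monthly}, 79:615--618, 1972.

\bibitem[Gao et~al.(2024)]{gao2024}
Y. Gao, A. Rodomanov, and S. U. Stich. Non-convex stochastic composite
optimization with Polyak momentum. arXiv:2403.02967, 2024.

\bibitem[Gargiani et~al.(2022)]{gargiani2022}
M. Gargiani, A. Zanelli, A. Martinelli, T. Summers, and J. Lygeros. PAGE-PG: A
simple and loopless variance-reduced policy gradient method with probabilistic
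gradient estimation. In \emph{ICML}, 2022.

\bibitem[Guidobene et~al.(2025)]{guidobene2025}
D. Guidobene, L. Benedetti, and D. Arapovic. Variance reduced policy gradient
method for multi-objective reinforcement learning. arXiv:2508.10608, 2025.

\bibitem[Li(2021)]{li2021note}
Z. Li. A short note of PAGE: Optimal convergence rates for nonconvex
optimization. arXiv:2106.09663, 2021.

\bibitem[Li et~al.(2021)]{li2021page}
Z. Li, H. Bao, X. Zhang, and P. Richt\'arik. PAGE: A simple and optimal
probabilistic gradient estimator for nonconvex optimization. In \emph{ICML},
2021.

\bibitem[Liang and Yang(2024)]{liang2024}
L. Liang and H. Yang. On the stochastic (variance-reduced) proximal gradient
method for regularized expected reward optimization.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2401.12508.

\bibitem[Lodhi(2026)]{lodhi2026}
A. Lodhi. Variance reduction note 3: The convergence of PAGE.
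arXiv:2611.01523, 2026.

\bibitem[Nesterov(2013)]{nesterov2013}
Yu. Nesterov. Gradient methods for minimizing composite functions.
\emph{Mathematical Programming}, 140:125--161, 2013.

\bibitem[Owen and Zhou(2000)]{owen2000}
A. Owen and Y. Zhou. Safe and effective importance sampling.
\emph{Journal of the American Statistical Association}, 95:135--143, 2000.

\bibitem[Paczolay et~al.(2026)]{paczolay2026}
G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample
complexity of variance-reduced policy gradient: Weaker assumptions and lower
bounds. arXiv:2610.03165, 2026.

\bibitem[Papini et~al.(2018)]{papini2018}
M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, and M. Restelli. Stochastic
variance-reduced policy gradient. In \emph{ICML}, 2018.

\bibitem[Williams(1992)]{williams1992}
R. J. Williams. Simple statistical gradient-following algorithms for
connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

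\bibitem[P.~Xu et~al.(2019)]{xu2019improved}
P. Xu, F. Gao, and Q. Gu. An improved convergence analysis of stochastic
variance-reduced policy gradient. arXiv:1905.12615, 2019.

\bibitem[Y.~Xu et~al.(2019)]{xu2019nonsmooth}
Y. Xu, R. Jin, and T. Yang. Non-asymptotic analysis of stochastic methods for
non-smooth non-convex regularized problems. arXiv:1902.07672, 2019.

\bibitem[Zhang et~al.(2021)]{zhang2021}
J. Zhang, C. Ni, Z. Yu, C. Szepesv\'ari, and M. Wang. On the convergence and
sample efficiency of variance-reduced policy gradient method. In
\emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix
\section{Proofs}\label{section-proofs}

\subsection{Proof of Lemma~\ref{lemma-pointwise}}\label{proof-pointwise}
\begin{proof}
By the assumptions, $\norm{g(x,\theta)}\le B$ and
$\abs{\log w}\le C_g\norm{\theta-\theta'}$. The map $g(x,\cdot)$ is
$A$-Lipschitz, since its Jacobian is
$\cR_\theta\nabla^2\log\pi_\theta+\nabla\log\pi_\theta\,\nabla\cR_\theta^\top+\nabla^2\cR_\theta$.
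From $\tanh y\le y$ for $y\ge0$ we get
\[
  \abs{w-1}=(w+1)\tanh\frac{\abs{\log w}}2
  \le\frac{w+1}2\,C_g\norm{\theta-\theta'}.
\]
Therefore
\[
  \norm{\xi(x,\theta,\theta')}
  \le\norm{g(x,\theta')-g(x,\theta)}+\abs{w-1}\norm{g(x,\theta)}
  \le\Big(A+BC_g\frac{w+1}2\Big)\norm{\theta-\theta'},
\]
which is \eqref{eq-pointwise} because $L=A+BC_g$.

For $\norm{\theta-\theta'}\le1$, the gradient
$\nabla(\cR_\theta\pi_\theta)=\pi_\theta\,g(\cdot,\theta)$ is dominated by the
integrable function $Be^{C_g}\pi_{\theta'}$. We may thus differentiate under the
integral, which gives $\nabla\cJ(\theta)=\E_{x\sim\pi_\theta}[g(x,\theta)]$.
Since $w\pi_{\theta'}=\pi_\theta$, for $x\sim\pi_{\theta'}$ we have $\E[w]=1$
and $\E[\xi]=\nabla\cJ(\theta')-\nabla\cJ(\theta)$. Taking the expectation of
\eqref{eq-pointwise} now gives
$\norm{\nabla\cJ(\theta')-\nabla\cJ(\theta)}\le\E\norm{\xi}\le L\norm{\theta-\theta'}$.
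\end{proof}

\subsection{Proof of Lemma~\ref{lemma-step}}\label{proof-step}
\begin{proof}
Put $s:=\theta^+-\theta$ and $r:=\nabla\cJ(\theta^+)-(v-s/\eta)$. Since
$v-s/\eta\in\partial\cG(\theta^+)$, we have $D(\theta^+)\le\norm r$. Convexity
and smoothness, both applied at $\theta^+$, give
\[
  \cG(\theta)\ge\cG(\theta^+)-\inprod{v-s/\eta}{s},\qquad
  \cJ(\theta)\le\cJ(\theta^+)-\inprod{\nabla\cJ(\theta^+)}{s}+\frac L2\norm s^2.
\]
Subtracting, $\inprod rs\le\cF(\theta^+)-\cF(\theta)+\frac L2\norm s^2$. Now
take squared norms in $r-s/\eta=\nabla\cJ(\theta^+)-v$:
\begin{align*}
  \norm r^2+\frac{\norm s^2}{\eta^2}
  &=\frac2\eta\inprod rs+\norm{\nabla\cJ(\theta^+)-v}^2\\
  &\le\frac2\eta\big(\cF(\theta^+)-\cF(\theta)\big)+\frac L\eta\norm s^2
    +2L^2\norm s^2+2\norm{\nabla\cJ(\theta)-v}^2.
\end{align*}
Collecting the multiples of $\norm s^2$ gives \eqref{eq-step}.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem-spg}}\label{proof-spg}
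\begin{proof}
We have $\kappa\ge0$ because $1/\eta\ge2L$, and
$\E\norm{g^t-\nabla\cJ(\theta^t)}^2\le\sigma^2/N$ by independence. Apply
\eqref{eq-step} with $(\theta,v)=(\theta^t,g^t)$, average over
$t=0,\dots,T-1$, use $\cF(\theta^T)-\cF(\theta^0)\le\Delta$, and take
expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem-page}}\label{proof-page}
\begin{proof}
Under $\pi_{\theta'}$, the variable $w-1$ has mean zero and second moment at
most $C_w^2$. Squaring \eqref{eq-pointwise} therefore gives
\begin{equation}\label{eq-moment}
  \E_{x\sim\pi_{\theta'}}\norm{\xi(x,\theta,\theta')}^2
  \le\big(L^2+\tfrac14B^2C_g^2C_w^2\big)\norm{\theta-\theta'}^2
  \le C\norm{\theta-\theta'}^2.
\end{equation}
For the last inequality, the bracket is at most $2A^2+2B^2C_g^2(1+C_w^2)$, while
$A^2\le3(U^2C_h^2+C_g^2\widetilde C_g^2+\widetilde C_h^2)$ and
$B^2\le2(U^2C_g^2+\widetilde C_g^2)$.

Write $e^t:=g^t-\nabla\cJ(\theta^t)$ and $s^t:=\theta^{t+1}-\theta^t$. Let
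$\E_t$ be the expectation conditional on the history up to and including $g^t$,
which determines $\theta^{t+1}$. In the first branch of the algorithm, $e^{t+1}$
has conditional second moment at most $\sigma^2/N_1$. In the second branch,
Lemma~\ref{lemma-pointwise} shows that $e^{t+1}$ is $e^t$ plus the average of
$N_2$ conditionally independent copies of $\xi-\E_t[\xi]$, where
$\xi=\xi(x,\theta^t,\theta^{t+1})$ and $x\sim\pi_{\theta^{t+1}}$. These copies
are centered, so by \eqref{eq-moment} the conditional second moment of $e^{t+1}$
is at most $\norm{e^t}^2+C\norm{s^t}^2/N_2$. Since $p=1/(N_2+1)$, we have
$(1-p)/N_2=p$, and hence
\begin{equation}\label{eq-error}
  \E_t\norm{e^{t+1}}^2\le(1-p)\norm{e^t}^2
  +p\Big(C\norm{s^t}^2+\frac{\sigma^2}{N_1}\Big).
\end{equation}

The condition on $\eta$ reads $1/\eta\ge2L+2C/L$. It implies $1/\eta-L\ge L$,
and so $\kappa\ge L/\eta-2L^2\ge2C$. By Lemma~\ref{lemma-step},
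\begin{equation}\label{eq-ascent}
  D(\theta^{t+1})^2+2C\norm{s^t}^2
  \le\frac2\eta\big(\cF(\theta^{t+1})-\cF(\theta^t)\big)+2\norm{e^t}^2.
\end{equation}
Add $2/p$ times \eqref{eq-error} to \eqref{eq-ascent}. The terms in $s^t$
cancel, leaving
\[
  D(\theta^{t+1})^2+\E_t[\Phi_{t+1}]\le\Phi_t+\frac{2\sigma^2}{N_1},
  \qquad\text{where}\quad
  \Phi_t:=\frac2\eta\big(\cF^*-\cF(\theta^t)\big)+\frac2p\norm{e^t}^2.
\]
All terms are nonnegative and $\E[\Phi_0]\le2\Delta/\eta+2\sigma^2/(pN_1)$, so by
induction they all have finite expectation. Taking expectations and averaging
over $t=0,\dots,T-1$ proves \eqref{eq-main}.

The stated parameters satisfy $2\sigma^2/N_1\le\epsilon^2/2$ and
$T\ge4\Delta/(\eta\epsilon^2)+1/p$. The right side of \eqref{eq-main} is then at
most
\[
  \frac{\epsilon^2}2
  +\frac{\epsilon^2}{2T}\Big(\frac{4\Delta}{\eta\epsilon^2}+\frac1p\Big)
  \le\epsilon^2.
\]
Finally, $pN_1\le N_2$, so the expected number of samples is
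$N_1+T\big(pN_1+(1-p)N_2\big)\le N_1+2TN_2$.
\end{proof}

\end{document}
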